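# A Sharp Uniform Bound on the Probability of Correct Selection for Constrained Multi-armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained multi-armed bandit with arm set $A$, call an arm $\delta$-optimal if its reward shortfall and its constraint violation are both less than $\delta$. For each $p>2$ we give one strategy that plays a $\delta$-optimal arm at time $t$ with probability $1-O(|A|/(\delta^pt))$, simultaneously for all $t$, all $\delta$ and all instances. Tied arms and arms on the constraint boundary are allowed. Once $t\ge|A|\delta^{-p}$, the leading term of the error bound is $\frac{p}{2(p-2)t}$ times the sum of the inverse squared gaps of the arms that are not $\delta$-optimal. With three or more arms, we prove that no strategy attains $p=2$ and that the coefficient $\frac{p}{2(p-2)}$ is the best possible for every $p>2$.

## I. Introduction

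Let $A$ be a finite set of at least two arms. A play of $a\in A$ returns a reward and a cost in $[0,1]$, drawn from fixed unknown distributions with means $\mu_a$ and $C_a$, independently of the other plays. A choice of these distributions is an *instance*. For a known constant $C$, the feasible set $A_f=\{a:C_a\le C\}$ is assumed nonempty. Put $\mu^*=\max_{a\in A_f}\mu_a$ and $A_f^*=\{a\in A_f:\mu_a=\mu^*\}$. A *strategy* selects the arm $I_t$ played at time $t$ from the past observations and its own randomization.

Chang [1] studied this constrained multi-armed bandit (CMAB) by extending the $\epsilon_t$-greedy strategy of Auer *et al.* [2]. He calls a set *$\delta$-feasible* if it lies between $\{a:C_a\le C-\delta\}$ and $\{a:C_a\le C+\delta\}$. His main theorem states, for all $t$ and $\delta$, that $I_t$ is a best arm of some $\delta$-feasible set with probability at least
$$\Big(1-\frac{\epsilon_t}{|A|}\Big)\big(1-|A|e^{-x_t/5}\big)\big(1-2|A|e^{-2\delta^2x_t}\big)\big(1-2|A|e^{-\rho^2x_t/2}\big).$$
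Here $x_t=\frac1{2|A|}\sum_{n\le t}\epsilon_n$, and $\rho$ is the smallest difference between the mean rewards of two arms.

This bound can be $1-O(1/t)$ only if $\epsilon_t=O(1/t)$. But then $x_t=O(\ln t)$, and the third factor approaches one only at the rate $t^{-O(\delta^2)}$. Hence no sequence $\{\epsilon_t\}$ gives the rate $1/t$ for every $\delta$. The bound is also empty when two arms tie, and it gives no comparison with $\mu^*$ when the optimal arm has $C_a=C$. Both cases are left open in [1].

We measure an arm by the gap of Chen *et al.* [3],
$$\Delta_a=\max\{\mu^*-\mu_a,\ C_a-C\}\in[0,1],$$
which vanishes exactly on $A_f^*$. We call $a$ *$\delta$-optimal* if $\Delta_a<\delta$. Our goal is to determine which bounds of the form $\Pr\{\Delta_{I_t}\ge\delta\}\le f(\delta)/t$ a single strategy can satisfy for all $t$, $\delta$ and instances. We show that $f(\delta)=O(\delta^{-p})$ is attainable if and only if $p>2$, and we find the optimal leading coefficient for each such $p$.

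Later work does not appear to answer this question. Chang [4] obtains an exponential bound for a set of arms output at a horizon, assuming that $\mu^*$ is known. Chen *et al.* [3] prove logarithmic bounds on the cumulative number of wrong plays in CMAB. Like the classical results of Lai and Robbins [5] and their recent extensions [6], these do not control a prescribed time step.

For a prescribed time step, the closest result we know is that of Zhan *et al.* [7] for unconstrained bandits. They show that Tsallis-INF plays each suboptimal arm with probability $O(|A|^4\Delta_{\min}^{-8}\ln^4(2|A|)/t)$, where $\Delta_{\min}$ is the smallest positive gap. Our bound allows a constraint, is linear in $|A|$, and does not deteriorate as $\Delta_{\min}\to0$. With $\delta=\Delta_{\min}$, it replaces the exponent $8$ by any $p>2$. The last-iterate guarantee of Liu *et al.* [8] has a failure probability fixed in advance. Work on best feasible arm identification [9], [10] judges a final recommendation, whereas here every exploratory play counts.

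Several ingredients are borrowed. The index, optimistic in both reward and cost, is a Hoeffding version of the one in [3]. Scaling the confidence level with $t/|A|$ follows [11], and choosing an arm from play counts follows [12]. The peeling argument is standard (see [13]), and one step of the lower bound is the change of measure of [5]. To our knowledge, the random resolution in (1) below and the two-horizon argument for Theorem 3.2 are new.

## II. Algorithm

Each arm has a list of stored reward–cost samples. Let $\bar X_{a,i}$ and $\bar Y_{a,i}$ be the average reward and cost of the first $i$ entries of the list of $a$.

A *search* has a real parameter $\beta\ge1$ and an integer parameter $n\ge1$. Put
$$r_i=\sqrt{\frac{\beta}{2\min\{i,n\}}},\qquad \kappa=r_n .$$
We call $\kappa$ the *resolution* of the search. Define indices by $B_{a,0}=+\infty$ and, for $i\ge1$,
$$B_{a,i}=\begin{cases}\bar X_{a,i}+r_i&\text{if }\bar Y_{a,i}-r_i\le C,\\ -\infty&\text{otherwise.}\end{cases}$$

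The search gives each arm a counter $i_a$, starting at zero, and makes $2|A|n$ steps. Each step adds one to the counter of an arm maximizing $B_{a,i_a}$, with ties broken in a fixed order. A step is *fresh* if the new counter exceeds the length of that arm's list. Only fresh steps need a new sample.

Let $N_a$ be the final counter of $a$. The *output* $G$ is drawn from $\{a:N_a>n\}$ with probabilities proportional to $N_a$. The counters of the arms in this set sum to at least $|A|n$.

A *schedule* is a sequence $(t_j,\beta_j,n_j)_{j\ge j_0}$ with $\beta_j\ge1$ and positive integers $t_j,n_j$ satisfying $t_{j+1}\ge2t_j$ and $2|A|n_j\le t_j$. Only the $n_j$ may be random, and they are drawn before play begins. *Stage $j$* consists of the times $t_j<t\le t_{j+1}$.

**The constrained search-and-greedy strategy**

1. **Initialization:** Select a schedule and start with empty lists. Play an arbitrary arm $G_{j_0-1}$ up to time $t_{j_0}$, storing nothing.
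2. **Loop:** For $j=j_0,j_0+1,\dots$
   - 2.1 Independently draw $S_j\in\{2t_j,\dots,t_{j+1}\}$ with $\Pr\{S_j=s\}=1/(Z_js)$, where $Z_j=\sum_{s=2t_j}^{t_{j+1}}1/s$.
   - 2.2 Run a search with parameters $(\beta_j,n_j)$, one step per time, over the $2|A|n_j$ consecutive times ending at $S_j$.
   - 2.3 **Search Selection:** At a fresh step, play the arm concerned and append the sample to its list.
     **Greedy Selection:** At every other time of stage $j$, play $G_{j-1}$ and discard the sample.
   - 2.4 Let $G_j$ be the output of the search.

Given $p>2$, put $\theta=2/p$ and draw one variable $U$ uniformly from $[0,1]$. The *$p$-schedule* is
$$t_j=2|A|\lceil e^{j^5}\rceil,\quad \beta_j=(j+3)^5,\quad y_j=(1-U)\theta\beta_j+Uj^5,\quad n_j=\lceil e^{y_j}\rceil, \tag{1}$$
where $j_0$ is the least positive integer $j$ with $j^5>\theta\beta_j$. The same $U$ serves all stages. The strategy uses neither $\delta$ nor the gaps.

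## III. Convergence

For $\delta>0$ let
$$H_\delta=\sum_{a:\Delta_a\ge\delta}\Delta_a^{-2}\le\frac{|A|-1}{\delta^2}.$$

**Theorem 3.1.** *Let $p>2$. There is a constant $c_p$, depending only on $p$, such that the following holds under the $p$-schedule. Put $\delta_t=(|A|/t)^{1/p}$ and $\omega_t=c_p\big(\ln(e+t/|A|)\big)^{-1/5}$. For every instance, every $t\ge1$ and every $\delta\ge\delta_t$,*
$$\Pr\{I_t\text{ is $\delta$-optimal}\}\ \ge\ 1-\frac1t\left[\Big(\frac{p}{2(p-2)}+\omega_t\Big)H_\delta+\omega_t|A|\right].$$
*If no arm has $0<\Delta_a<\delta_t$, then $\frac p{2(p-2)}$ can be replaced by $\frac12$.*

For comparison, the rate $1/t$ in [1] requires $\epsilon_t=k/t$ to be tuned so that $k\ge|A|/\delta^2$. Every arm is then played with probability at least $1/(\delta^2t)$. For $p>4$, the leading term above is smaller, for all $\delta$ at once.

The factor $p/(p-2)$ comes from the constraint. Suppose a high-reward arm violates it by a tiny $\gamma$. Until about time $\gamma^{-2}$ this arm looks optimal, so the other arms seem to have large gaps and receive few samples. When the violation is detected, their gaps shrink and a backlog of samples appears. The backlog must be cleared by about time $\gamma^{-p}$, when the infeasible arm has to be abandoned. On the logarithmic time scale, only the fraction $(p-2)/p$ of the time is available for this. The variable $U$ spreads the backlog evenly over that period.

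We prepare the proof with three lemmas. Regard each list as an initial segment of an infinite i.i.d. sequence drawn in advance. The first two lemmas concern one search with fixed $(\beta,n)$. For $\xi\in(0,1]$ and $m\in\mathbb R$ define
$$\mathcal E_a(\xi)=\{|\bar X_{a,i}-\mu_a|\le\xi r_i\text{ and }|\bar Y_{a,i}-C_a|\le\xi r_i\text{ for all }i\ge1\},$$
$$\tau_a(m)=\inf\{i:B_{a,i}<m\},\qquad d_a(m)=\max\{m-\mu_a,\ C_a-C\}.$$
We write $E[V;W]$ for the expectation of $V$ times the indicator of an event $W$.

**Lemma 3.1.**

(a) $\Pr\{\mathcal E_a(\xi)^c\}\le11(\beta\ln n+2)e^{-\xi^2\beta}$.

(b) *If $d_a(m)\ge2\kappa$, then $E[\tau_a(m);\tau_a(m)>n]\le3ne^{-\beta}$.*

(c) *If $\Delta_a\ge2\kappa$, then $E[\tau_a(\mu^*);W]\le3(\beta\Pr\{W\}+e^{-\beta})/\Delta_a^2$ for every event $W$.*

*Proof.* We use the maximal form of Hoeffding's inequality [14]. For averages $\bar V_i$ of i.i.d. variables in $[0,1]$ with mean $v$, and real $u,r>0$,
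$$\Pr\{\exists i\ge u:\bar V_i-v\ge r\}\le e^{-2ur^2},$$
and likewise for $v-\bar V_i$. This is the maximal inequality for the supermartingale $\exp(4ri(\bar V_i-v)-2r^2i)$.

(a) Cover the integers $1\le i<n$ by the $\lceil\beta\ln n\rceil$ intervals $[e^{l/\beta},e^{(l+1)/\beta})$, $l=0,1,\dots$. On one interval, each of the four one-sided deviations has probability at most $\exp(-\xi^2\beta e^{-1/\beta})\le e^{1-\xi^2\beta}$. On $\{i\ge n\}$, each has probability at most $e^{-\xi^2\beta}$. Sum these bounds and use $4e<11$.

(b) Write $\tau=\tau_a(m)$ and $d=d_a(m)$. If $\tau>i\ge1$, then $\bar X_{a,i}\ge m-r_i$ and $\bar Y_{a,i}\le C+r_i$. Hence
$$\Pr\{\tau>i\}\le e^{-2i(d-r_i)^2}\quad\text{whenever }r_i\le d. \tag{2}$$
For $i\ge n$ this is at most $e^{-2i\kappa^2}=e^{-\beta i/n}$. Since $1/(1-e^{-u})\le1+1/u$,
$$E[\tau;\tau>n]=n\Pr\{\tau>n\}+\sum_{i\ge n}\Pr\{\tau>i\}\le(n+1+n/\beta)e^{-\beta}\le3ne^{-\beta}.$$

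(c) Now $m=\mu^*$ and $d=\Delta_a\le1$. Let $i_0=\lceil2\beta/d^2\rceil\le3\beta/d^2$. For $i\ge i_0$ we have $r_i\le d/2$, so (2) gives
$$E(\tau-i_0)_+\le\sum_{i\ge i_0}e^{-id^2/2}\le3e^{-\beta}/d^2.$$
The claim follows from $\tau\le i_0+(\tau-i_0)_+$. ∎

Fix $a^*\in A_f^*$ and let $F=\mathcal E_{a^*}(1)$. For $z\ge0$ put
$$m(z)=\max\{\mu_b:C_b\le C+z\},\qquad g_a(z)=d_a(m(z)).$$
The function $g_a$ is nondecreasing, and $g_a(0)=\Delta_a$.

**Lemma 3.2.**

(a) *On $F$ we have $N_a\le\tau_a(\mu^*)$. If $\Delta_a\ge2\kappa$, then $\Pr\{G=a,\ F\}\le3e^{-\beta}/|A|$.*

(b) *Let $0<\xi\le1/2$ and $2\kappa\le\xi\Delta_a$. Outside an event of probability at most $25(\beta\ln n+2)e^{-\xi^2\beta}$,*
$$\frac{\beta}{2g_a(2\kappa)^2}-\frac{2\xi\beta}{\Delta_a^2}\ \le\ N_a\ \le\ \frac{\beta}{2g_a(\kappa/2)^2}+\frac{2\xi\beta}{\Delta_a^2}+1 .$$

*Proof.* We use two deterministic facts.

(i) If some arm $b$ has $B_{b,i}\ge m$ for all $i$, then $N_a\le\tau_a(m)$ for all $a$. Indeed, an arm with index below $m$ is then never chosen.

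(ii) If $\sum_b\tau_b(m)<2|A|n$, then $N_a\ge\tau_a(m)$ for all $a$. Indeed, some step raises the counter of an arm $b$ from $\tau_b(m)$ to $\tau_b(m)+1$. Just before that step, every index is below $m$.

(a) On $F$ all indices of $a^*$ are at least $\mu^*$, so (i) applies. Therefore
$$\Pr\{G=a,\ F\}\le\frac{E[\tau_a(\mu^*);\tau_a(\mu^*)>n]}{|A|n},$$
and Lemma 3.1(b) gives the claim.

(b) For the upper bound, choose $b$ with $C_b\le C+\kappa/2$ and $\mu_b=m(\kappa/2)$. Since $r_i\ge\kappa$, on $\mathcal E_b(1/2)$ we have $\bar Y_{b,i}-r_i\le C$ and $B_{b,i}\ge\mu_b$ for all $i\ge1$. By (i), $N_a\le\tau_a(\mu_b)$.

Let $g=g_a(\kappa/2)\ge\Delta_a\ge4\kappa$. On $\mathcal E_a(\xi)$, the inequality $(1+\xi)r_i<g$ forces $B_{a,i}<\mu_b$. This inequality holds as soon as $i>(1+\xi)^2\beta/(2g^2)$. Using $(1+\xi)^2\le1+4\xi$ gives the upper bound.

For the lower bound, put $m'=m(2\kappa)+2\kappa$. Every arm $b'$ has $d_{b'}(m')\ge2\kappa$, because either $C_{b'}>C+2\kappa$ or $\mu_{b'}\le m(2\kappa)$. If $\sum_{b'}\tau_{b'}(m')\ge2|A|n$, the terms exceeding $n$ sum to at least $|A|n$. By Lemma 3.1(b) and Markov's inequality, this has probability at most $3e^{-\beta}$. Otherwise (ii) gives $N_a\ge\tau_a(m')$.

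On $\mathcal E_a(\xi)$, the inequality $B_{a,i}<m'$ implies
$$(1-\xi)\sqrt{\beta/(2i)}\le(1-\xi)r_i<d_a(m')\le g_a(2\kappa)+2\kappa\le(1+\xi)g_a(2\kappa).$$
Thus $\tau_a(m')\ge(1-4\xi)\beta/(2g_a(2\kappa)^2)$, which gives the lower bound. By Lemma 3.1(a), the three exceptional events have at most the stated total probability. ∎

We now return to the strategy and add a subscript $j$ to quantities belonging to the search of stage $j$. Let $D_{a,j}$ be the number of its fresh steps on arm $a$. Since lists are kept between stages,
$$D_{a,j}\le(N_{a,j}-N_{a,j-1})_+\le N_{a,j}\qquad(j>j_0). \tag{3}$$
Put $q_j=11\big(\beta_j\ln\frac{t_j}{2|A|}+3\big)e^{-\beta_j}$.

**Lemma 3.3.** *Under any schedule, let $t$ lie in stage $j>j_0$, and suppose that $\delta\ge2\max\{\kappa_{j-1},\kappa_j\}$ almost surely. Then*
$$\Pr\{\Delta_{I_t}\ge\delta\}\le\frac1{Z_jt}\sum_{a:\Delta_a\ge\delta}E[D_{a,j};F_j]+q_{j-1}+q_j .$$

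*Proof.* Apply Lemmas 3.1(a) and 3.2(a) conditionally on the schedule. They give $\Pr\{\Delta_{G_{j-1}}\ge\delta\}\le q_{j-1}$, which covers Greedy Selection, and $\Pr\{F_j^c\}\le q_j$.

The schedule and the infinite sample sequences determine $F_j$, the steps of the search, and which steps are fresh. They are independent of $S_j$. Given them, step number $k$ falls at time $t$ exactly when $S_j=t+2|A|n_j-k$. This value is at least $t$, so the conditional probability is at most $1/(Z_jt)$. Sum over the fresh steps on arms with $\Delta_a\ge\delta$ and take the expectation on $F_j$. ∎

*Proof of Theorem 3.1.* Below, $c$ denotes constants depending only on $p$. Put
$$z_j=\sqrt{2\beta_j}\,e^{-\theta\beta_{j-1}/2}.$$
For $j>j_0$ we have $y_j\ge y_{j-1}\ge\theta\beta_{j-1}$, so $2\kappa_{j-1}\le z_j$ and $2\kappa_j\le z_j$. If $t$ lies in stage $j$, then $t\le4|A|e^{(j+1)^5}$, and hence
$$z_j^2/\delta_t^2\le8\beta_j\exp\big(-\theta[(j+2)^5-(j+1)^5]\big).$$
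Choose $j_1>j_0$, depending only on $p$, such that the right side is at most $j^{-4}$ for all $j\ge j_1$.

For $t\le t_{j_1}$, the ratio $t/|A|$ is bounded in terms of $p$, and the theorem holds trivially once $c_p$ is large. So let $t$ lie in stage $j\ge j_1$, and put $\xi=j^{-2}$. Then $z_j\le\xi\delta_t$.

Fix an arm $a$ with $\Delta_a\ge\delta$, and define
$$h(y)=g_a(e^{-y/2})^{-2},\qquad L=\ln(2\beta_{j-1}).$$
The function $h$ is deterministic and nondecreasing, with $0<h\le\Delta_a^{-2}$. From (1) and $\beta_j\ge16$,
$$e^{-y_j/2}\le\kappa_j/2,\qquad 2\kappa_{j-1}\le e^{-(y_{j-1}-L)/2}\le z_j. \tag{4}$$

Given $U$, apply the upper bound of Lemma 3.2(b) in stage $j$ and its lower bound in stage $j-1$. Since $\xi^2\beta_{j-1}\ge j$, the union $W$ of the exceptional events has probability at most $cj^{10}e^{-j}$. Let
$$V=\beta_jh(y_j)-\beta_{j-1}h(y_{j-1}-L).$$
Then $V\ge0$, because $y_j\ge y_{j-1}$. By (3) and (4), outside $W$,
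$$D_{a,j}\le V/2+cj^3/\Delta_a^2 .$$
By (3) and Lemmas 3.2(a) and 3.1(c),
$$E[D_{a,j};F_j\cap W]\le3(\beta_j\Pr\{W\}+1)/\Delta_a^2\le c/\Delta_a^2.$$
Therefore
$$E[D_{a,j};F_j]\le E[V]/2+cj^3/\Delta_a^2. \tag{5}$$

We next average over $U$. The variable $y_j$ is uniform on $[\theta\beta_j,j^5]$. Put
$$\lambda_j=\frac{\beta_j}{j^5-\theta\beta_j}=\frac1{(j/(j+3))^5-\theta}.$$
Then $\lambda_j\le\lambda_{j-1}$ and $\lambda_j\le\frac p{p-2}+c/j$. Consequently
$$\begin{aligned}E[V]&=\lambda_j\int_{\theta\beta_j}^{j^5}h(y)\,dy-\lambda_{j-1}\int_{\theta\beta_{j-1}-L}^{(j-1)^5-L}h(y)\,dy\\&\le\lambda_j\int_{(j-1)^5-L}^{j^5}h(y)\,dy\ \le\ \Big(\frac{p}{p-2}\,5j^4+cj^3\Big)\Delta_a^{-2}.\end{aligned} \tag{6}$$

It remains to note that
$$Z_j\ge\ln\frac{t_{j+1}}{2t_j}\ge(j+1)^5-j^5-\ln4\ge5j^4$$
and
$$q_{j-1}+q_j\le cj^{10}e^{-(j+2)^5}\le\frac{c|A|}{jt}.$$
Lemma 3.3 with (5) and (6) now gives
$$\Pr\{\Delta_{I_t}\ge\delta\}\le\frac1t\left[\Big(\frac p{2(p-2)}+\frac cj\Big)H_\delta+\frac{c|A|}j\right].$$
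Since $\ln(e+t/|A|)\le cj^5$, this proves the first assertion.

Suppose finally that no arm has $0<\Delta_b<\delta_t$. An arm with $\mu_b>\mu^*$ has $\Delta_b=C_b-C>0$, so $m(z)=\mu^*$ for all $z<\delta_t$. By (4), $h(y_j)=h(y_{j-1}-L)=\Delta_a^{-2}$. Hence
$$V=(\beta_j-\beta_{j-1})\Delta_a^{-2}\le(5j^4+cj^3)\Delta_a^{-2}.$$
Using this in place of (6) proves the second assertion. ∎

The next corollary removes the restriction $\delta\ge\delta_t$ and returns to the event studied in [1]. Let $\rho_*$ be the smallest positive value of $\mu^*-\mu_a$, and let $\Delta_{\min}$ be the smallest positive value of $\Delta_a$. Each is set to $1$ if there is no such value. Then $\rho_*\ge\rho$, and $\rho_*$ and $\Delta_{\min}$ are positive on every instance.

**Corollary 3.1.** *Under the $p$-schedule there is a constant $c_p'$, depending only on $p$, such that the following hold on every instance.*

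(a) *For all $t\ge1$ and $\delta\in(0,1]$,*
$$\Pr\{I_t\text{ is $\delta$-optimal}\}\ge1-\frac{c_p'|A|}{\delta^pt}.$$

(b) *For all $t\ge1$ and $\delta>0$,*
$$\Pr\{I_t\text{ is a best arm of some $\delta$-feasible set}\}\ge1-\frac{c_p'|A|}{\min\{\delta,\rho_*\}^p\,t}.$$

(c) *For all $t\ge|A|\Delta_{\min}^{-p}$,*
$$\Pr\{I_t\in A_f^*\}\ge1-\frac1t\Big[\big(\tfrac12+\omega_t\big)\sum_{a\notin A_f^*}\Delta_a^{-2}+\omega_t|A|\Big].$$

*Proof.* (a) If $\delta<\delta_t$, then $|A|/(\delta^pt)>1$ and the claim is trivial. Otherwise use Theorem 3.1 with $H_\delta\le|A|\delta^{-p}$ and $\omega_t\le c_p$.

(b) If $\Delta_a<\min\{\delta,\rho_*\}$, then $\mu_a\ge\mu^*$ and $C_a\le C+\delta$. Thus $a$ is a best arm of the $\delta$-feasible set $A_f\cup\{a\}$. Now apply (a).

(c) Use the second assertion of Theorem 3.1 with $\delta=\Delta_{\min}$. ∎

The $p$-schedule is designed for the sharp leading coefficient, and the value of $c_p$ given by the proof is very large. The following example gives up that coefficient in exchange for explicit constants.

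**Corollary 3.2.** *For $j\ge0$ let $v_j=8(5/4)^j$, $n_j=\lceil e^{v_j}\rceil$, $t_j=2|A|n_j$ and $\beta_j=2v_j$. Under this schedule, for every instance, every $\delta>0$ and every $t\ge|A|\max\{45000,\ 64\delta^{-4}\}$,*
$$\Pr\{I_t\text{ is $\delta$-optimal}\}\ge1-\frac{34H_\delta+200|A|}{t}.$$

*Proof.* Since $t_1=44054|A|$, the time $t$ lies in a stage $j\ge1$. Put $v=v_{j-1}\ge8$. Then $t\le2.01|A|e^{25v/16}$ and $v^2e^{-7v/16}\le1.94$. For $i\in\{j-1,j\}$ it follows that
$$(2\kappa_i)^4\le16v^2e^{-2v}\le64|A|/t\le\delta^4,\qquad q_i\le23.1\,v^2e^{-2v}\le100|A|/t.$$
Also $Z_j\ge v_j/4-0.7\ge0.18v_j$. By (3) and Lemmas 3.2(a) and 3.1(c), $E[D_{a,j};F_j]\le6.1v_j/\Delta_a^2$ whenever $\Delta_a\ge\delta$. Lemma 3.3 completes the proof. ∎

We finish by showing that neither the condition $p>2$ nor the coefficient in Theorem 3.1 can be improved. For an arbitrary strategy, define its uniform leading coefficient
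$$M(\delta)=\limsup_{t\to\infty}\ \sup\ \frac{t\,\Pr\{\Delta_{I_t}\ge\delta\}}{H_\delta},$$
where the supremum is over instances with $H_\delta>0$. Such instances have $H_\delta\ge1$. Under the $p$-schedule, Theorem 3.1 therefore gives $M(\delta)\le\frac p{2(p-2)}$ for every $\delta$.

**Theorem 3.2.** *Let $|A|\ge3$ and $C=1/2$. Suppose a strategy and a function $f:(0,1]\to[1,\infty)$ satisfy $\Pr\{\Delta_{I_t}\ge\delta\}\le f(\delta)/t$ for all instances, all $t\ge1$ and all $\delta\in(0,1]$. Let $p\ge2$ be a real number with*
$$\liminf_{\delta\to0}\frac{\ln f(\delta)}{\ln(1/\delta)}\le p.$$
*Then $p>2$, and*
$$\liminf_{\delta\to0}M(\delta)\ge\frac p{2(p-2)} .$$

In particular, $f(\delta)$ cannot be $\delta^{-2}$ times any power of $\ln(e/\delta)$.

*Proof.* Let $k(x)$ be the Kullback–Leibler divergence $\mathrm{KL}\big(\mathrm{Ber}(\frac12+x)\,\|\,\mathrm{Ber}(\frac12)\big)$. Then $k(x)\le4x^2$, and $k(x)/x^2\to2$ as $x\to0$.

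Fix $\delta\in(0,1/2)$ and $\xi\in(0,1)$, and note that $M(\delta)\le f(\delta)<\infty$. For $0\le\gamma<\delta$, let $P_\gamma$ and $E_\gamma$ refer to the following instance, whose rewards are deterministic.

| Arms | Reward | Cost |
|---|---|---|
| one high arm | $1$ | $\mathrm{Ber}(\frac12+\gamma)$ |
| $\lvert A\rvert-2$ middle arms | $\frac12$ | $\mathrm{Ber}(\frac12+\delta)$ |
| one low arm | $0$ | $0$ |

For $\gamma=0$, the high arm is optimal and the middle arms have gap $1/2$. For $\gamma>0$, the low arm is optimal, the high arm has gap $\gamma$, and the middle arms have gap $\delta$. In that case $H_\delta=(|A|-2)/\delta^2$.

Put $\ell=\ln(1/\gamma)$ and define two horizons
$$s=\lfloor\gamma^{-2}/\ell\rfloor,\qquad u=\lceil\ell\max\{f(\gamma),\gamma^{-p}\}\rceil .$$
By hypothesis, there is a sequence $\gamma\to0$ along which $\ln s\sim2\ell$ and $\ln u\sim p\ell$. The $o(\cdot)$ terms below refer to this sequence. Let $T_a(t)$ be the number of plays of $a$ up to time $t$, and let $R_t$ be the sum of $T_a(t)$ over the middle arms.

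First we show that the middle arms must be played often by time $u$. Fix a middle arm $a$ and put $N=(1-\xi)\ln u/k(\delta)$. Let $P'$ be obtained from $P_\gamma$ by giving $a$ the cost distribution $\mathrm{Ber}(\frac12)$. The low arm then has gap $1/2$, so
$$P_\gamma\{I_u\text{ is not low}\}\le f(\gamma)/u\le1/\ell,\qquad P'\{I_u\text{ is low}\}\le f(1/2)/u.$$

Let $\Lambda_i$ be the log-likelihood ratio of $P_\gamma$ to $P'$ for the first $i$ cost samples of $a$. The law of this sequence under $P_\gamma$ does not depend on $\gamma$, and its increments have mean $k(\delta)$. By the strong law of large numbers,
$$P_\gamma\Big\{\max_{i\le N}\Lambda_i>(1-\xi/2)\ln u\Big\}\to0 .$$
Changing measure gives
$$P_\gamma\{I_u\text{ is low},\ T_a(u)\le N,\ \Lambda_{T_a(u)}\le(1-\xi/2)\ln u\}\le u^{1-\xi/2}\,\frac{f(1/2)}u\to0.$$
Hence $P_\gamma\{T_a(u)\le N\}\to0$ for each middle arm. With $Q=(|A|-2)N$ we obtain
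$$E_\gamma\min\{R_u,Q\}=(1-o(1))Q. \tag{7}$$

Next we show that few of these plays occur by time $s$. The divergence between the laws of the first $s$ plays and observations under $P_\gamma$ and $P_0$ is at most $sk(\gamma)\le4/\ell$. By Pinsker's inequality, their total variation distance tends to zero. Under $P_0$, a middle arm is played at time $t$ with probability at most $f(1/2)/t$. Therefore
$$E_\gamma\min\{R_s,Q\}\le E_0R_s+o(Q)\le f(1/2)(1+\ln s)+o(Q). \tag{8}$$

Between the two horizons, the definition of $M(\delta)$ and $s\to\infty$ give
$$E_\gamma[R_u-R_s]\le(M(\delta)+o(1))\,\frac{|A|-2}{\delta^2}\,\ln\frac us. \tag{9}$$

Insert (7)–(9) into $\min\{R_u,Q\}\le\min\{R_s,Q\}+R_u-R_s$. Divide by $\ell$, let $\gamma\to0$, and then let $\xi\to0$. After multiplying by $\delta^2/(|A|-2)$ we obtain
$$\frac{p\,\delta^2}{k(\delta)}\le\frac{2f(1/2)\,\delta^2}{|A|-2}+(p-2)M(\delta).$$
As $\delta\to0$, the left side tends to $p/2$ and the first term on the right tends to zero. This excludes $p=2$ and gives the stated bound for $p>2$. ∎

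## IV. Concluding Remark

Theorem 3.1 gives a finite-time bound that covers ties and an optimal arm on the constraint boundary. It does so for a new strategy, and makes no claim about the constrained $\epsilon_t$-greedy strategy in those cases. Its proof does not require the reward and the cost of the same play to be independent.

On each fixed instance, the coefficient in our bound is eventually $1/2$. Uniformly over instances it is $\frac p{2(p-2)}$, and Theorem 3.2 shows that this difference is unavoidable.

Two questions remain. First, Theorem 3.2 concerns $\delta$-optimality, which compares the played arm with the true constrained optimum. The event of [1] may ignore feasible arms within $\delta$ of the boundary, and we have not determined whether the exponent $2$ is attainable for it. Second, we have not tried to optimize the remainder $\omega_t$, and its best order is open.
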